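# Optimal Streaming Selection from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two selection problems on a stream of $n$ items that can be evaluated only through noisy pairwise comparisons. The items arrive in an arbitrary order, and an item that leaves memory can never be compared again.

The first problem asks for an item that no other item beats with probability above $\frac12+\varepsilon$. Under strong stochastic transitivity, $\Theta(\frac{n}{\varepsilon^2}\log\frac1\delta)$ comparisons are necessary and sufficient for confidence $1-\delta$. Known streaming algorithms reach this bound only with a random arrival order, a gap, or a triangle inequality. We remove all three assumptions. Our algorithm is deterministic, makes one pass, stores one item, and meets the bound on every run. We also show that under moderate stochastic transitivity, where linearly many comparisons still suffice offline, a single-pass algorithm with linearly many comparisons must store $\Omega(n)$ items.

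The second problem asks for an approximate set of the $k$ best items. Under the standard offline assumptions, we give a single-pass algorithm that stores $O(k)$ items and uses the optimal $O(\frac{n}{\varepsilon^2}\log\frac k\delta)$ comparisons.

## 1 Introduction

Choosing the best of $n$ alternatives from noisy comparisons is the basic pure-exploration problem for dueling bandits (Yue & Joachims, 2011; Yue et al., 2012). It arises whenever relative judgments are more reliable than scores, as in the evaluation of search engines or in crowdsourcing. A comparison needs both items to be available, and keeping an item available can be costly. For example, a team that compares trained models by human preference may be able to serve only a few of them at a time. This leads to the streaming version of the problem.

Item $x$ beats item $y$ with unknown probability $\frac12+\Delta(x,y)$, independently across comparisons. We call $\Delta(x,y)=-\Delta(y,x)$ the *advantage* of $x$ over $y$. There is an unknown ranking $r_1\succ\dots\succ r_n$ such that $\Delta(x,y)\ge0$ whenever $x\succ y$. Three standard conditions concern all triples $x\succ y\succ z$:

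- *Strong stochastic transitivity* (SST): $\Delta(x,z)\ge\max\{\Delta(x,y),\Delta(y,z)\}$.
- *Moderate stochastic transitivity* (MST): $\Delta(x,z)\ge\min\{\Delta(x,y),\Delta(y,z)\}$.
- *Stochastic triangle inequality* (STI): $\Delta(x,z)\le\Delta(x,y)+\Delta(y,z)$.

The items arrive once, in an arbitrary order fixed before the run. An algorithm with *memory* $m$ keeps at most $m$ items between arrivals. It may compare these with each other and with the arriving item. We study two problems, each with parameters $\varepsilon,\delta\in(0,\frac12)$.

**(Problem 1) Streaming $\varepsilon$-maximum.** With probability at least $1-\delta$, return an *$\varepsilon$-maximum*: an item $x$ such that $\Delta(y,x)\le\varepsilon$ for every item $y$.

**(Problem 2) Streaming $\varepsilon$-top-$k$.** Given $k\le n/2$, with probability at least $1-\delta$, return an *$\varepsilon$-top-$k$ set*: a set $R$ of $k$ items such that $\Delta(y,x)\le\varepsilon$ for all $x\in R$ and $y\notin R$.

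For both problems, we ask how much memory is needed to match the best offline number of comparisons.

| Problem | Source | Requirement | Memory | Comparisons $\times\,\varepsilon^2$ |
|---|---|---|---|---|
| $\varepsilon$-maximum | Falahatgar et al. (2017b) | SST | $1$ | $O(n\log\frac n\delta)$ |
| | Falahatgar et al. (2017b) | SST | $n$ | $O(n\log\frac1\delta)$ |
| | Falahatgar et al. (2017a) | SST, STI | $O(\log n)$ | $O(n\log\frac1\delta)$ |
| | Falahatgar et al. (2020) | SST, random order | $O(1)$ | $O(n\log\frac1\delta)$ |
| | Assadi & Wang (2020) | Gap $\varepsilon$ | $O(1)$ | $O(n\log\frac1\delta)$ |
| | **Theorem 1** | SST | $1$ | $O(n\log\frac1\delta)$ |
| | **Theorem 3** | MST, STI | $m$ | $\Omega(n\sqrt{n/m})$ |
| $\varepsilon$-top-$k$ | Ren et al. (2020) | SST, STI | $O(k\log n)$ | $O(n\log\frac k\delta)$ |
| | Assadi & Wang (2020) | Gap $\varepsilon$ | $O(k)$ | $O(n\log\frac k\delta)$ |
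| | **Theorem 2** | SST, STI | $O(k)$ | $O(n\log\frac k\delta)$ |

*Table 1: Single-pass selection. For the two tournament algorithms, the memory listed is what they need when run on a stream.*

### 1.1 State of the Art

**Streaming $\varepsilon$-maximum.** Falahatgar et al. (2017b) give two algorithms under SST. The first stores one item, but it takes a union bound over the stream and loses a factor of $\log n$. The second is optimal, but it revisits the items over several rounds. Falahatgar et al. (2020) obtain an optimal sequential algorithm for randomly ordered streams.

For arbitrary orders, the known optimal algorithms need more than SST. The knockout tournament of Falahatgar et al. (2017a) uses STI to add up the losses of its rounds. Assadi & Wang (2020) assume a known gap between the winning probabilities and $\frac12$. For arms with numerical rewards, Jin et al. (2021) need neither a gap nor a random order. Their method stores an estimate of the incumbent's mean, and comparisons provide no such quantity. To our knowledge, it has remained open whether constant memory and optimally many comparisons are compatible in arbitrary order, even under SST and STI together.

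Under MST, $O(n/\varepsilon^2)$ comparisons suffice offline at constant confidence (Falahatgar et al., 2018). We know of no streaming result for this model.

**Streaming $\varepsilon$-top-$k$.** Ren et al. (2020) show that the offline complexity under SST and STI is $\Theta(\frac n{\varepsilon^2}\log\frac k\delta)$. On a stream, their tournament keeps $O(k)$ items for each of its $O(\log n)$ rounds. Assadi & Wang (2020) achieve memory $O(k)$ under their gap assumption.

### 1.2 Our Contributions

**Streaming $\varepsilon$-maximum.** We determine the memory needed to match the offline bound in both transitivity models. Under SST, one item suffices, with at most $2n\lceil\frac{2}{\varepsilon^2}\ln\frac4\delta\rceil$ comparisons on every run (Theorem 1). Under MST, $\Omega(n)$ items are necessary, even if STI holds (Theorem 3).

**Streaming $\varepsilon$-top-$k$.** Under SST and STI, we achieve the optimal number of comparisons with memory $20k$ and no gap assumption (Theorem 2). This memory is optimal up to a constant for any algorithm that must hold the items it returns.

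## 2 Single-Item-Memory Algorithm for $\varepsilon$-Maximum

This section assumes only SST. We number the items $1,\dots,n$ by arrival and set $\Delta(x,x)=0$.

### 2.1 High Level Overview

The algorithm keeps one item, the *champion*, together with an integer *credit*. Each arriving item challenges the champion through two operations.

1. **Testing.** The challenger is compared with the champion in rounds. It is discarded as soon as its cumulative winning frequency is at most $\frac12+\frac\varepsilon2$.
2. **Accounting.** The champion pays one credit for each round that the challenger passes, and earns one for each challenger discarded. If its credit runs out, the challenger becomes champion with credit one.

These ingredients have precedents. The champion's budget is due to Assadi & Wang (2020). Requiring a margin, stopping weak challengers early, and restarting the confidence at each replacement are all used by Jin et al. (2021). What is new is the argument that this simple combination is correct under SST.

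Each champion has probability $O(\delta)$ of being replaced by a worse item, so a union bound needs a bound on the number of relevant champions. With numerical rewards, every replacement raises a stored estimate by $\Omega(\varepsilon)$, so few champions lie near the top. Under SST there is no such bound. If the items arrive in increasing order and all advantages equal $\frac34\varepsilon$, there are $\Theta(n)$ replacements, all between $\varepsilon$-maxima. Even one wrong replacement can be harmful, because SST allows $\Delta(x,y)=\Delta(y,z)=0$ together with $\Delta(x,z)=\frac12$.

We therefore allow errors and bound only the probability that an error is never repaired. The following property makes repair possible: a worse champion is easier for every challenger to beat.

**Property 1.** *Under SST, if $a\succeq a'$, then $\Delta(c,a)\le\Delta(c,a')$ for every item $c$. Equivalently, $\Delta(a,c)\ge\Delta(a',c)$.*

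When $c$ ranks above both items or below both, this is SST. When $c$ lies between them, $\Delta(c,a)\le0\le\Delta(c,a')$.

Suppose a good champion is wrongly replaced and no good item takes over afterwards. By Property 1, the later good items would also have failed against the good champion. So this failing run can be charged to a run in which that champion survives to the end. The charge is smaller by a factor of $O(\delta)$, and only one champion survives to the end, so the charges sum to $O(\delta)$.

### 2.2 The Algorithm

We use the parameters
$$\eta=\frac\delta4,\qquad b=\Big\lceil\frac2{\varepsilon^2}\ln\frac1\eta\Big\rceil .$$

**Algorithm 1: Streaming $\varepsilon$-maximum**

```
Input: ε, δ, and a stream of items.
champion ← item 1;  w ← 1
for each arriving item t ≥ 2:
    for round j = 1, 2, ...:
        compare t with the champion b more times
        if t has won at most (1/2 + ε/2)·j·b of its j·b comparisons:
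            discard t;  w ← w + 1;  break
        w ← w − 1                          // t passes round j
        if w = 0:
            discard the champion;  champion ← t;  w ← 1;  break
return champion
```

We say that an item is *crowned* if it becomes champion at some time. In particular, item 1 is crowned. The algorithm does not need to know $n$.

### 2.3 The Analysis

**Theorem 1.** *On every SST instance and for every arrival order, Algorithm 1 returns an $\varepsilon$-maximum with probability at least $1-\delta$. It has memory $1$, and it never makes more than $2(n-1)\lceil\frac2{\varepsilon^2}\ln\frac4\delta\rceil$ comparisons.*

Call an item $a$ *good* if $\Delta(r_1,a)\le\varepsilon$, and *bad* otherwise. By Property 1, the good items are exactly the $\varepsilon$-maxima, and every good item ranks above every bad item.

We generate all comparisons from independent uniform variables $U_{t,i}\in[0,1]$. Challenger $t$ wins its $i$-th comparison against champion $a$ if and only if $U_{t,i}\le\frac12+\Delta(t,a)$. Let $X_t(a)\in\{0,1,\dots,\infty\}$ be the number of consecutive rounds that $t$ would pass against $a$ if the credit were unlimited. It depends only on $(U_{t,i})_{i\ge1}$.

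Let $c_t$ and $w_t$ be the champion and the credit after item $t$ is processed. Item $t\ge2$ is crowned if and only if $X_t(c_{t-1})\ge w_{t-1}$. Whether or not it is crowned,
$$w_t=\max\{1,\;w_{t-1}+1-X_t(c_{t-1})\}.\tag{1}$$

The proof has three steps. Lemma 1 describes a single challenge. Lemma 2 analyzes recursion (1) with independent inputs. Lemma 3 reduces the actual run to that case.

**Lemma 1.** *For every item $t$ and all items $a,a'$:*

*(a) If $a\succeq a'$, then $X_t(a)\le X_t(a')$.*

*(b) If $\Delta(t,a)\le0$, then $\Pr(X_t(a)\ge\ell)\le\eta^\ell$ for all $\ell\ge1$.*

*(c) If $\Delta(t,a)>\varepsilon$, then $\Pr(X_t(a)<\infty)\le2\eta$.*

*Proof.* By Property 1, each comparison that $t$ wins against $a$ is also won against $a'$. This gives (a).

By Hoeffding's inequality, the winning frequency in $jb$ comparisons deviates from its mean by at least $\varepsilon/2$ in a given direction with probability at most $e^{-jb\varepsilon^2/2}\le\eta^j$. Taking $j=\ell$ gives (b). Summing over $j\ge1$ gives (c), since $\eta/(1-\eta)\le2\eta$. ∎

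**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent random variables in $\{0,1,\dots,\infty\}$, and let $\eta\le\frac18$. Let $B\subseteq\{1,\dots,N\}$ be a set such that $\Pr(Y_u\ge\ell)\le\eta^\ell$ for all $u\in B$ and $\ell\ge1$. Define*
$$v_0=1,\qquad v_u=\max\{1,\;v_{u-1}+1-Y_u\},$$
*and call $u$ a* reset *if $Y_u\ge v_{u-1}$. Let $Z$ be the event that there is no reset. Let $F$ be the event that there is at least one reset and all resets lie in $B$. Then*
$$\Pr(F)\le2\eta\Pr(Z).$$

Nothing is assumed about the laws of the variables outside $B$, and the bound does not depend on $N$.

*Proof.* For $u\in B$ and $\ell\ge1$, define
$$A_{u,\ell}=\{v_{u-1}=\ell,\text{ and all resets before }u\text{ lie in }B\},$$
$$D_u=\Big\{\sum_{i=u+1}^{t}(1-Y_i)\ge1\ \text{ for all }t\text{ with }u<t\le N\Big\}.$$
The event $A_{u,\ell}$, the variable $Y_u$ and the event $D_u$ are independent.

If $u$ is a reset, then $v_u=1$, and no later reset occurs if and only if $D_u$ holds. Decomposing $F$ by its last reset gives
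$$\Pr(F)=\sum_{\ell\ge1}\sum_{u\in B}\Pr(A_{u,\ell})\Pr(Y_u\ge\ell)\Pr(D_u).$$
For $u\in B$ we have $\Pr(Y_u=0)\ge1-\eta$. Hence
$$\Pr(F)\le\sum_{\ell\ge1}\frac{\eta^\ell}{1-\eta}\sum_{u\in B}\Pr(E_{u,\ell}),\qquad\text{where } E_{u,\ell}=A_{u,\ell}\cap\{Y_u=0\}\cap D_u.\tag{2}$$

On $E_{u,\ell}$ we have $v_{u-1}=\ell$ and $v_u=\ell+1$. By induction, for every $t>u$,
$$v_t=\ell+1+\sum_{i=u+1}^t(1-Y_i)\ge\ell+2 .$$
This has two consequences. First, no reset occurs at or after $u$, so $E_{u,\ell}\subseteq F\cup Z$. Second, $u-1$ is the last index at which $v$ equals $\ell$, so for fixed $\ell$ the events $E_{u,\ell}$ are disjoint.

The inner sum in (2) is therefore at most $\Pr(F)+\Pr(Z)$, and
$$\Pr(F)\le\frac{\eta}{(1-\eta)^2}\big(\Pr(F)+\Pr(Z)\big).$$
The lemma follows by rearranging, because $(1-\eta)^2-\eta\ge\frac{41}{64}>\frac12$. ∎

For a good item $s$, define its *shadow run* by
$$\tilde w_s=1,\qquad\tilde w_t=\max\{1,\;\tilde w_{t-1}+1-X_t(s)\}\quad\text{for }s<t\le n.$$
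In the shadow run, every later item challenges $s$, even after a reset. The variables $X_t(s)$ for $t>s$ are independent. If $t$ is bad, then $\Delta(t,s)\le0$, so Lemma 1(b) applies. We may thus use Lemma 2, with $B$ the set of bad items after $s$. Writing $F_s$ and $Z_s$ for its two events, we get
$$\Pr(F_s)\le2\eta\Pr(Z_s).\tag{3}$$

**Lemma 3.** *Let $s$ be a good item.*

*(a) The algorithm returns $s$ if and only if $s$ is crowned and $Z_s$ holds.*

*(b) If $s$ is the last good item to be crowned and the returned item is bad, then $F_s$ holds.*

*Proof.* Suppose that $s$ is crowned. The actual run and the shadow run agree up to and including the step at which $s$ is replaced. That step, if it exists, is the first shadow reset. This proves (a). It also shows that, in the situation of (b), the shadow run has at least one reset.

It remains to show that, in this situation, every shadow reset occurs at a bad item. For $t>s$, the champion $c_{t-1}$ is either $s$ or bad, so $s\succeq c_{t-1}$. By Lemma 1(a), $X_t(c_{t-1})\ge X_t(s)$. Since $w_s=\tilde w_s=1$, induction with (1) gives $w_t\le\tilde w_t$ for all $t\ge s$. If $t$ is a shadow reset, then
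$$X_t(c_{t-1})\ge X_t(s)\ge\tilde w_{t-1}\ge w_{t-1}.$$
So $t$ is crowned in the actual run. Since $t>s$, it is bad. ∎

*Proof of correctness of Algorithm 1.* A failure can happen in two ways.

**Case I: no good item is ever crowned.** Then $r_1$ is not item 1, and it fails against a bad champion. This champion is independent of the variables $U_{r_1,i}$. By Lemma 1(c), Case I has probability at most $2\eta$.

**Case II: some good item is crowned, but the returned item is bad.** The event that $s$ is crowned depends only on the variables $U_{t,i}$ with $t\le s$. It is therefore independent of the shadow run of $s$. Using Lemma 3(b), inequality (3) and Lemma 3(a) in turn,
$$
\begin{aligned}
\Pr(\text{Case II})&\le\sum_{s\text{ good}}\Pr(s\text{ is crowned})\Pr(F_s)\\
&\le2\eta\sum_{s\text{ good}}\Pr(s\text{ is crowned})\Pr(Z_s)\\
&=2\eta\sum_{s\text{ good}}\Pr(s\text{ is returned})\;\le\;2\eta .
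\end{aligned}
$$
The total failure probability is at most $4\eta=\delta$. ∎

*Proof of the comparison bound for Algorithm 1.* Each challenger fails at most one round, so at most $n-1$ rounds are failed. Each item creates exactly one credit, either when it is crowned or when it is discarded as a challenger. Each passed round consumes one credit, and the final credit is at least one. So at most $n-1$ rounds are passed. Every round has $b$ comparisons. ∎

## 3 $O(k)$-Memory Algorithm for $\varepsilon$-Top-$k$

This section assumes SST and STI. Set $\alpha=\varepsilon/3$. Call an item $x$ *essential* if $\Delta(x,r_k)>\alpha$, and *acceptable* if $\Delta(r_k,x)\le\alpha$.

### 3.1 High Level Overview

We reduce the stream to a set $M$ of $O(k)$ items and then run an offline algorithm on $M$. The set needs the following property.

**Property 2.** *$M$ contains every essential item and at least $k$ acceptable items.*

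One component handles each requirement.

1. **The pool** holds $8k$ items that play random duels for tokens. An essential item has advantage above $\alpha$ over most of the pool. Its tokens drift upward, so it is unlikely ever to be evicted.
2. **The cascade** receives the evicted items. It consists of layers of *cells*, each of which runs Algorithm 1. An item discarded by one layer moves to a random cell of the next. A cell that receives one of $r_1,\dots,r_k$ is likely to end with an acceptable item.

Items only move forward, so the input of a cell does not depend on that cell's comparisons. The input order may be far from random, which is why we need Theorem 1 for arbitrary orders.

### 3.2 The Algorithm

Let $\lambda=\ln(12k/\delta)$. A *duel* consists of $2\lceil\alpha^{-2}\rceil+1$ comparisons and is decided by majority. The last step of the algorithm uses the following result.

**Proposition 1** (Ren et al., 2020). *Suppose that $N\ge2k$ items satisfy SST and STI and are all in memory. There is an algorithm that returns an $\varepsilon$-top-$k$ set with probability at least $1-\delta$, using $O(\frac N{\varepsilon^2}\log\frac k\delta)$ comparisons in expectation. For $\varepsilon$ and $\delta$ below absolute constants, every such algorithm needs $\Omega(\frac N{\varepsilon^2}\log\frac k\delta)$ expected comparisons on some instance.*

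**Algorithm 2: Streaming $\varepsilon$-top-$k$**

```
Input: k, ε, δ, and a stream of items.
u ← k
while u > 62λ:                                        // wide layers
    append a layer of u cells, each running Algorithm 1 with (α, 1/4)
    u ← ⌊0.9u⌋
append 2u layers of one cell each,                    // narrow layers
    running Algorithm 1 with (α, exp(−λ/u)/4)

for each arriving item:
    add it to the pool with ⌈3λ⌉ tokens
    while the pool has 8k + 1 items:
        hold a duel between a uniformly random pair from the pool
        the winner gains 1 token and the loser loses 2
        if the loser has at most 0 tokens, evict it to the first layer
    an item entering a layer is fed to a uniformly random cell of it
    an item discarded by a cell enters the next layer, if there is one

M ← the items held by the pool and the cells
return the output of Proposition 1 on M with parameters (α, δ/2)
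```

Each arrival makes each component release at most one item. Thus at most one item is in transit at any time.

**Theorem 2.** *On every instance satisfying SST and STI, and for every arrival order, Algorithm 2 returns an $\varepsilon$-top-$k$ set with probability at least $1-\delta$. It has memory at most $20k$ and makes $O(\frac n{\varepsilon^2}\log\frac k\delta)$ comparisons in expectation.*

The proof is in Appendix A. By the lower bound in Proposition 1, the comparison bounds in Theorems 1 and 2 are optimal up to constants, even among algorithms with unlimited memory.

## 4 Streaming under Moderate Transitivity

Offline, SST and MST both allow $O(n/\varepsilon^2)$ comparisons at constant confidence. We now show that they differ sharply on streams.

### 4.1 The Construction

We divide the stream into $L$ blocks of about $D=n/L$ items. The advantage between two items grows by $\Theta(\varepsilon/L)$ for each block that separates them. In every block but the last, one hidden item is promoted to the level of the next block. It is also given a large advantage over the other items of that level. MST allows this large advantage to have no effect on any other pair, whereas SST does not.

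Only promoted items are $\varepsilon$-maxima, and there are two ways to find one. The algorithm can carry it into the next block by chance, which is unlikely when $Lm\ll D$. Or it can detect the small promotion, which takes $\Omega(DL^2/\varepsilon^2)$ comparisons. Choosing $L\approx\sqrt{n/m}$ gives the following theorem, which is proved in Appendix B.

**Theorem 3.** *Let $\varepsilon\le\frac1{12}$ and $1\le m\le n/24$. Suppose that a single-pass algorithm with memory $m$ returns an $\varepsilon$-maximum with probability at least $\frac23$ on every $n$-item instance satisfying MST and STI. Then, on some such instance, its expected number of comparisons is*
$$\Omega\Big(\frac n{\varepsilon^2}\sqrt{\frac nm}\Big).$$
*In particular, $O(n/\varepsilon^2)$ comparisons require memory $\Omega(n)$.*

The bound holds even if the algorithm is randomized, knows $n$, remembers every outcome, and may name a discarded item as its answer.

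## 5 Additional Related Work

**Selection from noisy comparisons.** Feige et al. (1994) give tight bounds for selection when every comparison is correct with a fixed probability above $\frac12$. Yue et al. (2012) study dueling bandits under SST and STI, and Yue & Joachims (2011) give PAC guarantees under a relaxed form of transitivity. Shah et al. (2016) study estimation under SST and show that the class is much larger than the Bradley–Terry–Luce and Thurstone models.

**Streaming bandits.** Assadi & Wang (2020), Falahatgar et al. (2020), Maiti et al. (2020) and Jin et al. (2021) study pure exploration with bounded arm memory. When rewards are numerical, a discarded arm can be summarized by its empirical mean. With comparisons, what was learned about a discarded item cannot in general be used to evaluate a later one.

**Classical tools.** Recursion (1) is Lindley's (1952) queueing recursion. The credit resembles the counter in the majority algorithm of Boyer & Moore (1991). The pool is analyzed by a gambler's-ruin argument, and the shrinking layers of the cascade resemble multilevel hash tables (Broder & Karlin, 1990).

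## 6 Conclusion

Under SST, one stored item is enough to match the offline comparison complexity in any fixed arrival order. Under MST, a constant fraction of the stream must be stored. Under SST and STI, top-$k$ selection needs only $O(k)$ items. We have not determined the exact number of comparisons needed under MST when $m=o(n)$.

## References

- Assadi, S. and Wang, C. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- Boyer, R. S. and Moore, J S. MJRTY: a fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.
- Broder, A. Z. and Karlin, A. R. Multilevel adaptive hashing. *SODA*, 1990.
- Falahatgar, M., Orlitsky, A., Pichapati, V., and Suresh, A. T. Maximum selection and ranking under noisy comparisons. *ICML*, 2017a.
- Falahatgar, M., Hao, Y., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. Maxing and ranking with few assumptions. *NeurIPS*, 2017b.
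- Falahatgar, M., Jain, A., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. The limits of maxing, ranking, and preference learning. *ICML*, 2018.
- Falahatgar, M., Orlitsky, A., and Pichapati, V. Optimal sequential maximization: one interview is enough! *ICML*, 2020.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. *ICML*, 2021. Corrected version on arXiv, 2024.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Lindley, D. V. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 1952.
- Maiti, A., Patil, V., and Khan, A. Streaming algorithms for stochastic multi-armed bandits. arXiv:2012.05142, 2020.
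- Ren, W., Liu, J., and Shroff, N. B. The sample complexity of best-$k$ items selection from pairwise comparisons. *ICML*, 2020.
- Shah, N. B., Balakrishnan, S., Guntuboyina, A., and Wainwright, M. J. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *ICML*, 2016.
- Yue, Y. and Joachims, T. Beat the mean bandit. *ICML*, 2011.
- Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

## Appendix A: Proof of Theorem 2

Lemmas 4 and 5 establish the two parts of Property 2.

**Lemma 4.** *With probability at least $1-\delta/12$, no essential item is evicted from the pool. The pool always makes $O(n\lambda/\varepsilon^2)$ comparisons.*

*Proof.* Let $x$ be essential. By Property 1, $\Delta(x,y)>\alpha$ for every $y\preceq r_k$. By Hoeffding's inequality, $x$ wins a duel against such a $y$ with probability at least $1-e^{-4}$.

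Condition on the past and on $x$ being chosen for the next duel. Its opponent is uniform among $8k$ items, fewer than $k$ of which rank above $r_k$. So $x$ wins with probability at least $\frac78(1-e^{-4})>\frac45$.

Let $T$ be the number of tokens of $x$, frozen upon eviction. Since $\frac45\cdot\frac23+\frac15\cdot\frac94<1$, the process $(2/3)^T$ is a nonnegative supermartingale. By the maximal inequality, $T$ ever drops to $0$ or below with probability at most $(2/3)^{3\lambda}\le e^{-\lambda}$. There are fewer than $k$ essential items, and $ke^{-\lambda}=\delta/12$.

Each duel lowers the total number of tokens by one, and no item ever has fewer than $-1$ tokens. Hence there are at most $n(\lceil3\lambda\rceil+1)$ duels. ∎

**Lemma 5.** *With probability at least $1-\delta/4$, the set $M$ contains at least $k$ acceptable items. The cascade has at most $12k$ cells and always makes $O(n\lambda/\varepsilon^2)$ comparisons.*

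*Proof.* We reveal the entire run of the pool, then the entire run of the first layer, and so on. Call a cell *correct* if its input is empty or it ends with an $\alpha$-maximum of its input. Given the earlier components and the routing into a layer, the inputs of that layer's cells are fixed sequences. The cells then run independently, and Theorem 1 applies to each of them.

Call $r_1,\dots,r_k$ the *top items*. They are all acceptable. By Property 1, a correct cell that receives a top item ends with an acceptable item.

Let $a_i$ be the number of acceptable items finally held by the pool and the first $i$ layers. Define the *deficit* $d_i=\max\{0,k-a_i\}$. Every top item that these components do not finally hold enters layer $i+1$. So at least $d_i$ top items enter that layer.

*Wide layers.* Suppose that layer $i+1$ has $u>62\lambda$ cells and that $d_i\le u$. We claim that $d_{i+1}\le\lfloor0.9u\rfloor$, except with conditional probability $2e^{-\lambda}$. Deficits are integers and never increase, so we may assume $d_i>0.9u$.

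Fix $\lceil0.9u\rceil$ top items that enter the layer. The expected number of cells that receive one of them is at least $u(1-e^{-0.9})\ge0.59u$. Rerouting one item changes this number by at most one. By McDiarmid's inequality, the number is at least $u/2$, except with probability
$$e^{-2(0.09)^2u}\le e^{-u/62}\le e^{-\lambda}.$$
Each of these cells is correct with probability at least $\frac34$. By Hoeffding's inequality, at least a quarter of them are correct, except with probability $e^{-u/4}\le e^{-\lambda}$. In that case $d_{i+1}\le u-u/8\le0.9u$, which proves the claim.

We have $d_0\le k$, and there are at most $k$ wide layers. Except with probability $2ke^{-\lambda}=\delta/6$, the deficit after them is at most the final value of $u$. This value satisfies $1\le u\le\min\{k,62\lambda\}$.

*Narrow layers.* Given everything before it, each narrow cell is incorrect with probability at most $\theta=e^{-\lambda/u}/4$. The probability that at least $u$ of the $2u$ cells are incorrect is at most
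$$\binom{2u}{u}\theta^u\le e^{-\lambda}\le\frac\delta{12}.$$
Each correct narrow cell lowers a positive deficit by one. So the final deficit is zero, except with total probability $\delta/6+\delta/12=\delta/4$.

*Resources.* The wide layers have at most $k\sum_{i\ge0}0.9^i=10k$ cells, and the narrow layers have at most $2k$. At most $n$ items enter each layer. By Theorem 1, each of the $O(\log k)$ wide layers makes $O(n/\varepsilon^2)$ comparisons. The narrow layers together make
$$O\Big(2u\cdot\frac n{\varepsilon^2}\Big(1+\frac\lambda u\Big)\Big)=O\Big(\frac{n\lambda}{\varepsilon^2}\Big)$$
comparisons, because $u\le62\lambda$. ∎

*Proof of Theorem 2.* For all items $x,y,z$ and all $\beta,\beta'\ge0$,
$$\Delta(x,y)\le\beta\ \text{ and }\ \Delta(y,z)\le\beta'\quad\Longrightarrow\quad\Delta(x,z)\le\beta+\beta'.\tag{4}$$
If $x\succ y\succ z$, this is STI. Otherwise $y\succeq x$ or $z\succeq y$, and it follows from Property 1.

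The pool ends with $\min\{n,8k\}\ge2k$ items, so Proposition 1 applies to $M$. With probability at least $1-\frac\delta{12}-\frac\delta4-\frac\delta2\ge1-\delta$, Property 2 holds and the returned set $R$ is an $\alpha$-top-$k$ set of $M$. Assume both, and let $x\in R$.

We first show that $\Delta(r_k,x)\le2\alpha$. This is immediate if $x$ is acceptable. If it is not, then $R$ contains fewer than $k$ acceptable items, so some acceptable $y$ lies in $M\setminus R$. Then $\Delta(r_k,y)\le\alpha$ and $\Delta(y,x)\le\alpha$, and (4) applies.

Now let $z\notin R$. If $z\in M$, then $\Delta(z,x)\le\alpha$. If $z\notin M$, then $z$ is not essential, so $\Delta(z,r_k)\le\alpha$. By (4), $\Delta(z,x)\le3\alpha=\varepsilon$. Hence $R$ is an $\varepsilon$-top-$k$ set of the whole stream.

The memory is at most $8k+12k$. The comparison bound follows from Lemmas 4 and 5 and Proposition 1. ∎

## Appendix B: Proof of Theorem 3

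Set
$$L=\Big\lfloor\sqrt{\frac n{6m}}\Big\rfloor\ge2,\qquad D=\Big\lfloor\frac nL\Big\rfloor\ge\frac n{2L},\qquad\gamma=\frac{2\varepsilon}{L-1}.$$
Then $Lm/D\le2L^2m/n\le\frac13$. Split the stream into consecutive blocks $B_1,\dots,B_L$, each of size at least $D$. For a vector $x=(x_1,\dots,x_{L-1})$ of *promoted* items with $x_i\in B_i$, we define three instances.

- **Instance $I_0$.** Each item $y\in B_i$ has level $h(y)=i$. Higher levels rank higher, and within a level, later arrivals rank higher. For $y\succ z$,
$$\Delta(y,z)=\gamma\Big(h(y)-h(z)+\frac12\Big).\tag{5}$$
- **Instance $I_x$.** Each $x_i$ is moved to level $i+1$ and ranked first in that level. The advantages are again given by (5).
- **Instance $J_x$.** This is $I_x$ with $2\varepsilon$ added to $\Delta(x_i,z)$, for every $i$ and every other item $z$ of level $i+1$.

In all three instances, every advantage has absolute value at most $2\varepsilon+\gamma/2\le3\varepsilon\le\frac14$.

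**Lemma 6.** *All three instances satisfy MST and STI. In $J_x$, every $\varepsilon$-maximum is a promoted item.*

*Proof.* Let $y\succ y'\succ y''$. There are three cases.

- If $h(y')=h(y'')$, then $\Delta(y,y'')=\Delta(y,y')$.
- If $h(y)=h(y')>h(y'')$, then $\Delta(y,y'')=\Delta(y',y'')$.
- If the three levels are distinct, then $\Delta(y,y'')=\Delta(y,y')+\Delta(y',y'')-\gamma/2$, and both advantages on the right exceed $\gamma/2$.

MST and STI hold in each case.

In $J_x$, an unpromoted item of level $i+1\ge2$ loses to $x_i$ by more than $2\varepsilon$. An item of level $1$ loses to every item of level $L$ by more than $\gamma(L-1)=2\varepsilon$. ∎

Let $E_x$ be the event that the algorithm returns a promoted item, or that for some $i$ it holds $x_i$ when the first item of $B_{i+1}$ arrives. Write $\mathbb E_x$ for the average over independent uniform choices $x_i\in B_i$.

**Lemma 7.** *We have $\Pr_{I_x}(E_x)\ge\frac23$ for every $x$, and $\mathbb E_x\Pr_{I_0}(E_x)\le\frac13$.*

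*Proof.* By Lemma 6 and the correctness of the algorithm, $\Pr_{J_x}(E_x)\ge\frac23$.

The instances $I_x$ and $J_x$ differ only on pairs that consist of some $x_i$ and an item of $B_{i+1}$. To compare such a pair, the algorithm must hold $x_i$ when $B_{i+1}$ begins, and then $E_x$ has already occurred. So the runs on the two instances can be coupled to agree until $E_x$ occurs. This gives $\Pr_{I_x}(E_x)=\Pr_{J_x}(E_x)\ge\frac23$.

The run on $I_0$ is independent of $x$. At each of the $L-1$ block boundaries, the algorithm holds the relevant $x_i$ with probability at most $m/D$. Its answer is promoted with probability at most $1/D$. The sum is at most $Lm/D\le\frac13$. ∎

*Proof of Theorem 3.* Let $N_{yz}$ be the expected number of comparisons of the pair $\{y,z\}$ on $I_0$, and let $N$ be the sum over all pairs. We may assume $N<\infty$. Let $p^0_{yz}$ and $p^x_{yz}$ be the probabilities that $y$ beats $z$ in $I_0$ and in $I_x$.

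We use the change-of-measure inequality for adaptive sampling (Kaufmann et al., 2016, Lemma 1), treating each pair as an arm. Together with Pinsker's inequality, it gives
$$2\big(\Pr\nolimits_{I_0}(E_x)-\Pr\nolimits_{I_x}(E_x)\big)^2\le\sum_{\{y,z\}}N_{yz}\,\mathrm{kl}(p^0_{yz},p^x_{yz}),\tag{6}$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. By Lemma 7 and Jensen's inequality, the average of the left side over $x$ is at least $\frac29$.

We now bound the right side. If neither $y$ nor $z$ is promoted, then $p^0_{yz}=p^x_{yz}$. Otherwise, their level difference changes by at most one, and the term $\gamma/2$ in (5) may change sign. So $|p^0_{yz}-p^x_{yz}|\le2\gamma$. Since $\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$ and $p^x_{yz}\in[\frac14,\frac34]$, the relative entropy is at most $\frac{64}3\gamma^2$.

A fixed pair contains a promoted item with probability at most $2/D$, and $N_{yz}$ does not depend on $x$. Averaging (6) over $x$ therefore gives
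$$\frac29\le\frac{128\gamma^2}{3D}\,N.$$
Finally, $D\ge n/(2L)$ and $L-1\ge L/2$, so
$$N\ge\frac{D}{192\gamma^2}=\frac{D(L-1)^2}{768\,\varepsilon^2}\ge\frac{nL}{6144\,\varepsilon^2}=\Omega\Big(\frac n{\varepsilon^2}\sqrt{\frac nm}\Big).\qquad∎$$
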